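# When One Side of the Story Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Under one-sided feedback, labels arrive only for accepted examples, so a learner that retrains and acts greedily can lock in its own mistakes. This is known to happen for a linear model with an isolated subgroup. We study when it happens for general model classes, including neural networks, and find that it is the exception when features are continuous. For every smooth response and almost every cutoff, greedy learning with any Lipschitz class of complexity $D$ has loss $\widetilde O(\sqrt{DT})$ over $T$ rounds, after a warm start of size $O(D)$. Acting greedily on an average of models gives $O(D^{2/3}T^{1/3})$, and this power of $T$ is optimal even under full feedback. Both guarantees extend to contextual bandits. We also treat two basic degenerate cases. When many examples sit just above the cutoff, the worst-case greedy loss for $k$-smooth models is $T^{(k+2)/(2k+2)}$ up to logarithms. When qualified groups are isolated, bounds on the model's derivatives guarantee convergence exactly when they define a quasi-analytic class.

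## 1 INTRODUCTION

A lender learns whether a loan is repaid only by granting it. Employers, spam filters and recommendation systems are in the same position. The usual practice in these settings is to refit a model on the accepted cases and then accept whoever it scores above a cutoff. This greedy procedure chooses its own training data, and a group that it underrates may never get the chance to correct it.

Jiang, Jiang and Pacchiano [13] proved that this can happen for generalized linear models, and gave an exploring algorithm with $\widetilde O(\sqrt T)$ loss. Their counterexample is a subgroup orthogonal to the rest of the population. They point to small overlap between groups as the practical cause, and they leave neural networks to future work. Yet greedy learning often does well in experiments [4, 21], and deliberate exploration means granting loans that one expects to fail. We therefore ask which populations and which models make exploration necessary.

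One might expect flexible models to make matters worse, since they can fit the accepted region perfectly and be wrong elsewhere. Continuity works against this. A Lipschitz model that rejects a qualified applicant also underrates that applicant's neighbors, and some of those neighbors are accepted. We turn this observation into inequalities that bound the error a learner cannot see by the error it can. Our results are as follows.

- In Section 4, we bound the greedy loss from above and below, for an arbitrary model class, by comparing these two errors. For Lipschitz models, a large discrepancy corresponds to a bottleneck in the qualified population.
- In Section 5, we prove our main result: **for almost every cutoff, greedy learning with any Lipschitz class attains the $\widetilde O(\sqrt{DT})$ rate of exploring algorithms, and with model averaging it attains the full-feedback rate in $T$.** The constants do not depend on the number of irrelevant features. The result holds for any finite number of actions.
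- In Section 6, we find the exact worst-case exponent of the greedy loss when the response may have a plateau near the cutoff.
- In Section 7, we show that quasi-analyticity decides whether isolated groups are found. On log-concave features, greedy learning has loss $T^{1/2+o(1)}$ with GELU networks, while with ReLU networks it can lose $\Omega(T^{2/3})$ whatever the warm start.

To our knowledge, these are the first finite-time guarantees for greedy learning with general nonlinear classes and continuous features that follow from geometric conditions alone.

## 2 RELATED WORK

One-sided feedback was introduced as apple tasting by Helmbold et al. [11]. Its worst-case mistake bounds were developed by Raman et al. [20] and Chase and Mehalel [7]. We use the loss of Jiang et al. [13], who also give a $T^{2/3}$ bound for a passive learner that never retrains. Pacchiano et al. [19] explore with neural networks through optimistic pseudo-labels. For general classes, randomized exploration gives $\widetilde O(\sqrt{DT})$ regret [8, 22].

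The idea that varied features can replace exploration goes back to Woodroofe [27]; see also [10]. Bastani et al. [3], Kannan et al. [14] and Kim and Oh [15] prove guarantees for linear or generalized linear rewards by bounding the smallest eigenvalue of the collected design. There, the collected data identify the model everywhere. This is false for the classes in our Sections 5 and 6.

The closest general result is by Slivkins et al. [23]. They characterize the asymptotic success of greedy learning on finite reward structures through self-identifiability. Theorem 1 is a finite-time counterpart of that idea. Our main work is to establish such a property when there is no minimum gap between actions.

Several ingredients come from elsewhere. The counting step in Theorem 1 is the coverability argument of Xie et al. [28]; Block et al. [5] prove related bounds for least squares on smoothed data. Expansion conditions appear in the theory of self-training [26], and Lipschitz growth of a trusted region appears in safe optimization [24]. Our main inequality is modeled on Lyapunov proofs of Poincaré inequalities [2]. Sections 6 and 7 use localization [9, 16], which Nazarov et al. [18] applied to analytic functions. Aghion et al. [1] identified analyticity and smooth quasi-concavity as conditions under which an optimally experimenting agent learns adequately.

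## 3 PROBLEM SETUP

In each round $t=1,\dots,T$, where $T\ge8$, a feature vector $x_t$ is drawn independently of the past from a distribution $P$ on a compact convex set $\mathcal X\subset\mathbb R^d$. The learner accepts ($a_t=1$) or rejects ($a_t=0$), and sees the response $y_t$ only if it accepts. We subtract the cutoff from all responses, so that the cutoff is $0$. We write $\|f\|^2=\mathbb E f(x)^2$ for $x\sim P$, and $z_+=\max(z,0)$.

**Assumption 1 (Model).** The learner knows a class $\mathcal F$ of continuous functions $\mathcal X\to[-1,1]$, and $y_t=f^*(x_t)+\epsilon_t$ for some $f^*\in\mathcal F$. Given the past and $x_t$, the noise satisfies $\mathbb E e^{u\epsilon_t}\le e^{u^2/2}$ for all $u\in\mathbb R$.

**Assumption 2 (Complexity).** The class has a $1/T$-net $\mathcal F_0\subset\mathcal F$ in the supremum norm, and $D\ge\log(T|\mathcal F_0|)$.

*Remark.* These two assumptions hold throughout. For networks of fixed depth with bounded weights, $D$ is the number of parameters up to logarithmic factors.

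**Definition 1 (One-Sided Loss [13]).**
$$R_T=\sum_{t=1}^T|f^*(x_t)|\,\mathbf 1\big\{a_t\ne\mathbf 1\{f^*(x_t)>0\}\big\}.$$

Let $\widehat L_t(f)=\sum_{s<t}a_s(y_s-f(x_s))^2$ be the training error. We call $f\in\mathcal F$ *admissible* at time $t$ if $\widehat L_t(f)\le\inf_{\mathcal F}\widehat L_t+50D$. This tolerance has the order of the statistical error and allows for inexact training.

> **Algorithm 1: Greedy Learner**
>
> Accept in rounds $1,\dots,n$, where $n\ge1$. For $t=n+1,\dots,T$:
> 1. Before seeing $x_t$, choose any admissible $f_t\in\mathcal F$.
> 2. Accept if and only if $f_t(x_t)>0$.

> **Algorithm 2: Averaged Greedy Learner**
>
> Run Algorithm 1, but in step 1 take $f_t=\sum_{f\in\mathcal F_0}p_t(f)f$, where $p_t(f)\propto e^{-\widehat L_t(f)/4}$.

Algorithm 2 uses the standard exponential weights [25]. Neither algorithm uses a bonus or random acceptance. Our upper bounds for Algorithm 1 hold for every measurable choice in step 1, including exact least squares.

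## 4 GREEDY LEARNER CORRECTS THE ERRORS IT SEES

We separate the errors of a model according to whether they produce feedback.

**Definition 2 (Visible Error and Hidden Loss).**
$$V(f)=\mathbb E\big[|f-f^*|\,\mathbf 1\{f>0\}\big],\qquad H(f)=\mathbb E\big[f^*_+\,\mathbf 1\{f\le0\}\big].$$

The expected loss from acting on $f$ is at most $V(f)+H(f)$. Retraining always drives down the first term, because repeated errors in an accepted region raise the training error. The question is whether the second term must follow. Let $\delta=\sqrt{D\log T/T}$.

**Theorem 1 (Visible Error Governs the Greedy Loss).**

*(i) Suppose $\alpha,\lambda\ge0$, and $H(f)\le\alpha+\lambda V(f)$ for every $f\in\mathcal F$ with $\|f-f^*\|^2\le260D/n$. Then Algorithm 1 satisfies*
$$\mathbb E R_T\le n+3+\alpha T+20(1+\lambda)\,\delta T.$$

*(ii) Suppose $f\in\mathcal F$ has $n\|f-f^*\|^2+2TV(f)\le D$. Then the version of Algorithm 1 that chooses $f$ whenever it is admissible has $\mathbb E R_T\ge\frac12(T-n)H(f)$.*

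To compare the two parts, let $\omega(\rho,v)$ be the supremum of $H(f)$ over $f\in\mathcal F$ with $\|f-f^*\|^2\le\rho$ and $V(f)\le v$. Take $\lambda=\delta^{-1/2}$ and use $H\le1$. For $n\le T/2$ and $\delta\le1$, the average loss of the worst greedy learner then lies between
$$\tfrac14\,\omega\Big(\frac{D}{2n},\frac{D}{4T}\Big)\qquad\text{and}\qquad\omega\Big(\frac{260D}{n},\sqrt\delta\Big)+O\Big(\frac nT+\sqrt\delta\Big).$$

For Lipschitz models the comparison is geometric. Let $W(U)=\mathbb E[f^*_+\mathbf 1_U]$ be the value of a set of applicants. Define the *collar* of a closed set $U$ as
$$C(U)=\{x\notin U:\operatorname{dist}(x,U)\le f^*(x)/(2L)\}.$$

**Proposition 1 (Bottlenecks).** *If $f$ is $L$-Lipschitz and $U=\{f\le0\}$, then $H(f)=W(U)$ and $V(f)\ge W(C(U))/2$. Conversely, if $f^*$ is $L$-Lipschitz and $U$ is closed and nonempty, then some $2L$-Lipschitz $f$ satisfies*
$$H(f)=W(U),\qquad V(f)\le W(C(U)),\qquad\|f-f^*\|^2\le W(U)+W(C(U)).$$

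Thus a Lipschitz model can hide a group only if the group's collar has little value. This makes precise the role of overlap suggested in [13]. The proofs are in Appendix A.

## 5 GREEDY LEARNER CONVERGES FOR ALMOST EVERY CUTOFF

We now show that, once the model is roughly right, there is typically nowhere left to hide. Let $\Delta=|f^*|$ be the gap between the two decisions.

**Assumption 3 (Lipschitz Models).** Every $f\in\mathcal F$ is $L$-Lipschitz, with $L\ge1$.

**Assumption 4 (Regular Cutoff).** $P$ has a density. There are $\eta,\gamma\in(0,1]$ and a measurable vector field $\xi$ with $|\xi|\le1$ such that $\xi\cdot\nabla\Delta\ge\eta$ almost everywhere on $\{\Delta<\gamma\}$, and
$$\mathbb E[\xi\cdot\nabla\varphi]\le\mathbb E[\varphi]/\gamma\quad\text{for every Lipschitz }\varphi\ge0.\tag{1}$$

**Assumption 5 (Small Sets Expand).** Let $r=\gamma\eta/(40L^2)$. There is $m>0$ such that every closed $U$ with $P(U)\le m$ has $P(U^r)\ge9P(U)$, where $U^r$ is the closed $r$-neighborhood of $U$.

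Assumption 4 says that applicants can be moved away from the decision boundary without compressing the population too quickly. Assumption 5 excludes tiny isolated clusters. The qualified region need not be convex or connected.

Here is the idea of the proof. Where the model's pessimism is less than half the gap, it appears as visible error. Where it is larger, we follow $\xi$ until either the pessimism becomes visible or it reaches a constant size. The warm start ensures that the second event has small mass. That set then expands into a much larger set of moderate errors, which lets us absorb its contribution.

**Theorem 2 (Guarantee for Algorithms 1 and 2).** *Suppose Assumptions 3–5 hold. Let $\kappa=12L/(\eta\gamma)$ and $n\ge260\kappa^2D/m$. Then, with absolute constants,*
$$\text{Algorithm 1 has }\ \mathbb E R_T\le n+O\big(\kappa^2\sqrt{DT\log T}\big),$$
$$\text{Algorithm 2 has }\ \mathbb E R_T\le n+O\big(\kappa^{7/3}D^{2/3}T^{1/3}\big).$$

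The geometric conditions hold generically, which gives our main result.

**Theorem 3 (Almost Every Cutoff).** *Let $\mu$ be $C^\infty$ on a neighborhood of $[0,1]^s$. For Lebesgue-almost every $c$ and all $L,B\ge1$, there is $C=C(\mu,c,L,B)$ with the following property. Let $d\ge s$, let $P$ have a density on $[0,1]^d$ with values in $[1/B,B]$, and let $f^*(x)=\mu(x_1,\dots,x_s)-c$. For every class of $L$-Lipschitz models containing $f^*$ and every $n\ge CD$,*
$$\text{Algorithm 1 has }\ \mathbb E R_T\le n+C\sqrt{DT\log T},\qquad\text{Algorithm 2 has }\ \mathbb E R_T\le n+CD^{2/3}T^{1/3}.$$

*Remark.* One may take $s=d$. When $s<d$, the models may still use all $d$ features, and $C$ does not depend on $d$. A warm start of size $CD$ guarantees only constant accuracy, so the convergence comes from the greedy rounds. If $C$ is unknown, $n=\lceil D\log T\rceil$ suffices for all large $T$.

The rate of Algorithm 2 cannot be improved by revealing the missing labels.

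**Proposition 2 (Lower Bound under Full Feedback).** *For every $T$ there is a class of two functions, each satisfying Assumptions 3–5 with absolute constants, on which every learner has worst-case expected loss at least $T^{1/3}/48$. This holds even if the learner sees every label.*

The argument also applies to contextual bandits with $K$ actions. Models are now functions $f(x,a)\in[-1,1]$ that are $L$-Lipschitz in $x$, and the learner observes $f^*(x_t,a_t)+\epsilon_t$. The warm start plays each action $n$ times. Afterwards, both algorithms fit the observed rewards as before and play a maximizer of $f_t(x_t,\cdot)$. The regret is $\sum_t[\max_af^*(x_t,a)-f^*(x_t,a_t)]$, and $\Delta(x)$ is the difference between the two largest entries of $f^*(x,\cdot)$.

**Theorem 4 (Contextual Bandits).** *Under the hypotheses of Theorem 2, the expected regrets of Algorithms 1 and 2 are, respectively,*
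$$O\big(Kn+\kappa^2\sqrt{KDT\log T}\big)\qquad\text{and}\qquad O\big(Kn+\kappa^{7/3}D^{2/3}T^{1/3}\big).$$
*Theorem 3 holds for $f^*(x,a)=\mu_a(x_1,\dots,x_s)-c_a$, with smooth $\mu_a$, for almost every cost vector $c\in\mathbb R^K$. The additive term $n$ becomes $2Kn$.*

The proofs are in Appendix B.

## 6 SMOOTHNESS SETS THE RATE ON PLATEAUS

The constants in Theorem 3 deteriorate near degenerate cutoffs. We next seek bounds that are uniform over responses. The first obstacle is a plateau, where many applicants are only barely qualified.

**Assumption 6 (Log-Concave Population with a Clearly Qualified Part).** $P$ is log-concave, and $P(f^*\ge\tau_0)\ge2q$ for some $\tau_0,q\in(0,1]$.

A *segment* is an affine map $\sigma:[0,1]\to\mathcal X$. We say that $\mathcal F$ has *$k$-th derivative bound $M_k$* if $(f\circ\sigma)^{(k-1)}$ is $M_k$-Lipschitz for every $f\in\mathcal F$ and every segment $\sigma$. We always take $M_1\ge1$.

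On a plateau of height $\tau$, a $k$-smooth model needs a distance of order $\tau^{1/k}$ to bend down to the cutoff. Its error over that distance is visible. Localization reduces the general case to this one-dimensional picture, with no factor depending on $d$.

**Theorem 5 (Exact Exponent on Plateaus).**

*(i) Suppose Assumption 6 holds, $f^*$ is quasi-concave, and $\mathcal F$ has derivative bounds $M_1$ and $M_k$. If $n\ge1040D/(q\tau_0^2)$, then Algorithm 1 has*
$$\mathbb E R_T\le n+C\,T\Big(\frac{D\log T}{T}\Big)^{k/(2k+2)},\qquad C=C(k,M_1,M_k,q,\tau_0).$$

*(ii) Let $3\log T\le D\le T$ and $n\le\min\{T/2,\ D(T/D)^{k/(k+1)}\}$. There is an instance on $[0,1]$ with quasi-concave $f^*$, satisfying Assumption 6 with $q=1/8$ and $\tau_0=1/2$, and with derivative bounds depending only on $k$, on which some version of Algorithm 1 has*
$$\mathbb E R_T\ge c_k\,T(D/T)^{k/(2k+2)}.$$

Generalized linear responses are quasi-concave, so part (i) covers them even when they are fitted with a much larger class. The exponent of $T$ is $3/4$ for $k=1$. It falls below the passive learner's $2/3$ at $k=3$, and tends to $1/2$. The proof is in Appendix C.

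## 7 ISOLATED GROUPS NEED QUASI-ANALYTIC MODELS

The second obstacle is a qualified group separated from the others by unqualified applicants. We now drop all conditions on the shape of $f^*$. Such a group is found if accuracy on the accepted region forces accuracy far away. For classes defined by derivative bounds, the threshold is the Denjoy–Carleman condition for quasi-analyticity.

**Theorem 6 (Dichotomy for Isolated Groups).** *Let $M=(M_k)_{k\ge0}$ be positive with $M_0=1\le M_1$. In (i) and (ii), suppose that $\mathcal F$ has all these derivative bounds, Assumption 6 holds, and $n\ge1040D/(q\tau_0^2)$. The constant $C$ depends only on $M,q,\tau_0$ and $\varepsilon$.*

*(i) If $M$ is log-convex and $\sum_kM_{k-1}/M_k=\infty$, then for every $\varepsilon>0$, Algorithm 1 has*
$$\mathbb E R_T\le n+\varepsilon T+C\sqrt{DT\log T}.$$

*(ii) If $(M_k/k!)^{1/k}\to0$, then for every $\varepsilon>0$, Algorithm 1 has*
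$$\mathbb E R_T\le n+C\,T^{\varepsilon}\sqrt{DT\log T}.$$

*(iii) If $M$ is log-convex and $\sum_kM_{k-1}/M_k<\infty$, there are $q,\tau_0,c_0>0$ such that the following holds for every $n\le T$. There are functions $f_+,f_-$ on $[0,1]$ with these derivative bounds, such that $f^*=f_+$ satisfies Assumption 6 for uniform $P$, and on any class containing both functions some version of Algorithm 1 has*
$$\mathbb E R_T\ge c_0\Big(n+\frac{T-n}{\sqrt n}\Big)=\Omega(T^{2/3}).$$
*On the class $\{f_+,f_-\}$ with standard Gaussian noise, this also holds for exact least squares.*

*Remark.* Consider networks with fixed architecture, bounded weights and an entire activation, such as GELU, erf or sine. Along any segment they extend to entire functions that are uniformly bounded on each disc. Cauchy's estimate gives the condition in (ii), so their greedy loss is $T^{1/2+o(1)}$. In contrast, the construction in (iii) can be carried out with nine ReLU units. The choice of activation can therefore decide whether the feedback loop corrects itself.

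The proof is in Appendix D.

## 8 DISCUSSION

The failure of greedy learning depends on both the population and the model. At a regular cutoff, the accepted applicants reveal enough about any Lipschitz model's mistakes to make further exploration unnecessary. Plateaus slow this correction by an amount set by smoothness. Isolated groups can stop it altogether unless the models are quasi-analytic.

The results assume independent features and a correctly specified class, and they do not address the cost of training. The constants in Theorems 3 and 6 can be very large, and we report no experiments. The lower bound in Theorem 5 concerns the worst near-minimizer of the training error. Whether exact least squares does better on plateaus remains open.

## A Proofs for Section 4

We use the notation for several actions. One-sided feedback is the case $f(x,1)=f(x)$ and $f(x,0)=0$, with ties resolved by rejecting. All models are exact on action $0$, so it needs neither labels nor a warm start, and we count $K=1$.

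Let $\pi_f$ be the greedy rule of $f$, and let $\pi_t$ be the rule used in round $t$. Put $\|f\|^2=\sum_a\mathbb Ef(x,a)^2$ and
$$V_p(f)=\mathbb E_x\big|(f-f^*)(x,\pi_f(x))\big|^p,$$
$$Z_t(f)=\widehat L_t(f)-\widehat L_t(f^*),\qquad Q_t(f)=\sum_{s<t}\mathbb E_x(f-f^*)^2(x,\pi_s(x)).$$
Thus $V_1=V$, and after the warm start $Q_t(f)\ge n\|f-f^*\|^2$.

**Lemma 1 (Training Error).** *For any learner, there is an event $\mathcal E$ of probability at least $1-3/T$ on which, for all $t\le T$ and $f\in\mathcal F$,*
$$Q_t(f)\le4Z_t(f)+60D,\qquad Z_t(f)\le4Q_t(f)+30D.\tag{2}$$
*On $\mathcal E$, every admissible $f$ has $Q_t(f)\le260D$, and every $f\in\mathcal F$ with $Q_t(f)\le D$ is admissible.*

*Proof.* Fix $f$ and let $e=(f-f^*)(x_t,a_t)$, so $|e|\le2$. The increment of $Z_t(f)$ is $z=e^2-2e\epsilon_t$. Given the past and $x_t$,
$$\mathbb E\exp(-z/4)\le\exp(-e^2/8)\le1-e^2/16,\qquad\mathbb E\exp(z/4)\le\exp(3e^2/8)\le1+e^2.\tag{3}$$
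Hence $\exp(Q_t/16-Z_t/4)$ and $\exp(Z_t/4-Q_t)$ are nonnegative supermartingales starting at $1$. By the maximal inequality and a union bound, with probability at least $1-2/T$ all $f\in\mathcal F_0$ satisfy $Q_t\le4Z_t+16D$ and $Z_t\le4Q_t+4D$ at all times.

Also, $\Pr(\sum_t|\epsilon_t|>3T)\le2^T\exp(T/2-3T)\le1/T$. Outside this event, replacing $f$ by its nearest net point changes $Q_t$ by at most $4$ and $Z_t$ by at most $10$. Since $D\ge1$, this proves (2).

An admissible $f$ has $Z_t(f)\le50D$, so $Q_t(f)\le260D$. If $Q_t(f)\le D$, then $Z_t(f)\le34D$, whereas $\inf Z_t\ge-15D$. Such an $f$ is admissible. ∎

**Lemma 2 (Total Visible Error).** *On $\mathcal E$, both algorithms have $\|f_t-f^*\|^2\le260D/n$ in every round after the warm start. Summing over these rounds, Algorithm 1 has $\sum_tV_1(f_t)\le20\sqrt{KDT\log T}$ on $\mathcal E$, and Algorithm 2 has $\mathbb E\sum_tV_2(f_t)\le32D$.*

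*Proof.* For Algorithm 1, Lemma 1 gives $Q_t(f_t)\le260D$, which proves the first claim. Let $N_t(x,a)=\sum_{s<t}\mathbf 1\{\pi_s(x)=a\}$. This is at least $1$ for each of the $K$ unknown actions, and
$$Q_t(f)=\sum_a\mathbb E_x\big[N_t(x,a)(f-f^*)^2(x,a)\big].$$
By Cauchy–Schwarz,
$$\sum_tV_1(f_t)\le\Big(\sum_tQ_t(f_t)\Big)^{1/2}\Big(\sum_a\mathbb E_x\sum_t\frac{\mathbf 1\{\pi_t(x)=a\}}{N_t(x,a)}\Big)^{1/2}\le\sqrt{260DT\cdot K(1+\log T)}.$$
The last step holds because the innermost sum is part of a harmonic series. For $T\ge8$ this is at most $20\sqrt{KDT\log T}$.

For Algorithm 2, take $f^\circ\in\mathcal F_0$ within $1/T$ of $f^*$. By (2), $Z_t(f^\circ)\le31D$. The weights $p_t$ minimize $\sum_fp(f)Z_t(f)/4$ minus the entropy of $p$. Therefore
$$\sum_fp_t(f)Z_t(f)\le31D+4\log|\mathcal F_0|\le35D.$$
By (2) and the convexity of $Q_t$, we get $Q_t(f_t)\le200D$.

Finally, let $\Psi_t=\log\sum_{f\in\mathcal F_0}\exp(-Z_t(f)/4)$. By (3) and Jensen's inequality, the conditional mean of $\Psi_{t+1}-\Psi_t$ is at most
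$$-\tfrac1{16}\sum_fp_t(f)\,\mathbb E_x(f-f^*)^2(x,\pi_t(x)).$$
This is nonpositive during the warm start and at most $-V_2(f_t)/16$ afterwards. Since $\Psi_1\le D$ and $\mathbb E\Psi_{T+1}\ge-\mathbb EZ_{T+1}(f^\circ)/4\ge-1$, summing proves the last claim. ∎

*Proof of Theorem 1.* The model $f_t$ is chosen before $x_t$ arrives, so the conditional expected loss in round $t$ lies between $H(f_t)$ and $\min\{1,V(f_t)+H(f_t)\}$. The warm start costs at most $n$, and the complement of $\mathcal E$ contributes at most $3$. Lemma 2 now gives (i).

For (ii), as long as the learner has used $f$ in every greedy round, we have $Q_t(f)\le n\|f-f^*\|^2+2TV(f)\le D$. By Lemma 1 and induction, it uses $f$ throughout on $\mathcal E$. This event has probability at least $1/2$. ∎

*Proof of Proposition 1.* If $U=\{f\le0\}$, then $H(f)=W(U)$ by definition. On $C(U)$ we have $0<f\le f^*/2$, which gives the bound on $V(f)$.

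Conversely, let $f=\min\{f^*,2L\operatorname{dist}(\cdot,U)\}$. It accepts exactly $\{f^*>0\}\setminus U$. It equals $f^*$ outside $U\cup C(U)$, and $|f-f^*|\le f^*_+\le1$ everywhere. The three claims follow. ∎

## B Proofs for Section 5

For a model $f$, define its pointwise regret, its error on the chosen action, and its pessimism:
$$\ell=\max_af^*(\cdot,a)-f^*(\cdot,\pi_f),\qquad e=(f-f^*)(\cdot,\pi_f),\qquad w=\Big(\max_af^*(\cdot,a)-\max_af(\cdot,a)\Big)_+.$$
Then $w=(\ell-e)_+$, and
$$\ell\le w+|e|\ \text{ everywhere},\qquad w\le|e|\ \text{ on }\{2w\le\Delta\}.\tag{4}$$
The first claim is immediate. For the second, if $\ell=0$ then $w=(-e)_+$. If $\ell>0$, then $\ell\ge\Delta\ge2w$, so $e\ge\ell-w\ge w$.

**Lemma 3 (Pessimism Cannot Hide).** *Suppose Assumptions 3–5 hold. Let $f$ be any $L$-Lipschitz model with values in $[-1,1]$ and $\|f-f^*\|^2\le m/\kappa^2$. Then for $p\in\{1,2\}$,*
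$$\mathbb Ew^p\le12\,\kappa^{p+1}V_p(f).$$
*Moreover, $P(\Delta<\tau)\le\kappa\tau$ for every $\tau>0$.*

*Proof.* Put $A=4L/\eta\ge4$, so that $\kappa=3A/\gamma$, and define
$$v=w+A\min(\Delta,2w).$$
Both $w$ and $\Delta$ are $2L$-Lipschitz. Hence $v$ is $5AL$-Lipschitz, and $w\le v\le3Aw$. Let $O=\{2w>\Delta\}$ and
$$X=\mathbb E[v^p\mathbf 1\{v<\gamma\}],\qquad Y=\gamma^pP(v\ge\gamma),\qquad Z=\mathbb E[v^p\mathbf 1_{O^c}].$$
By (4), $Z\le(3A)^pV_p(f)$.

*Following the vector field.* On $O\cap\{v<\gamma\}$ we have $v=w+A\Delta$ and $\Delta<\gamma$. Almost everywhere on this set, therefore, $\xi\cdot\nabla v\ge A\eta-2L=2L$. On $O^c$ we have $\xi\cdot\nabla v\ge-5AL\ge2L-6AL$ almost everywhere.

Apply (1) to $\varphi=\min(v,\gamma)^{p+1}/(p+1)$, whose gradient is $v^p\mathbf 1\{v<\gamma\}\nabla v$ almost everywhere. This gives
$$2LX-6ALZ\le(X+Y)/2\le L(X+Y),$$
and so
$$X\le Y+6AZ.\tag{5}$$

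*Expanding the large errors.* Let $U=\{v\ge\gamma\}$. Since $\mathbb Ew^2\le\|f-f^*\|^2$,
$$P(U)\le P(w\ge1/\kappa)\le\kappa^2\|f-f^*\|^2\le m.$$
On $U^r\setminus U$ we have $\gamma/2\le v<\gamma$, because $5ALr=\gamma/2$. Assumption 5 gives
$$X\ge(\gamma/2)^p\cdot8P(U)\ge2Y.\tag{6}$$

Together, (5) and (6) yield $Y\le6AZ$ and $X\le12AZ$. Since $w\le2$,
$$\mathbb Ew^p\le X+4Y/\gamma^p\le36A\,(3A/\gamma)^pV_p(f)\le12\kappa^{p+1}V_p(f).$$

For the last claim, let $\tau\le\gamma$ and apply (1) to $\min(\Delta,\tau)$. This gives $\eta P(\Delta<\tau)\le\tau/\gamma$. For $\tau>\gamma$, the claim holds because $\kappa\tau\ge1$. ∎

*Proof of Theorem 2 and the bounds in Theorem 4.* By Lemma 2 and the choice of $n$, Lemma 3 applies to every $f_t$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $6$ to the expected regret. The warm start costs at most $n$ under one-sided feedback, and at most $2Kn$ in general.

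For Algorithm 1, (4) and Lemma 3 give $\mathbb E_x\ell\le13\kappa^2V_1(f_t)$. Summing with Lemma 2 proves the bound.

For Algorithm 2, they give $\mathbb E_x\ell^2\le26\kappa^3V_2(f_t)$. Since $\ell>0$ implies $\ell\ge\Delta$, for any $\tau>0$ we have
$$\mathbb E_x\ell\le\tau P(\Delta<\tau)+\mathbb E_x\ell^2/\tau\le\kappa\tau^2+26\kappa^3V_2(f_t)/\tau.$$
Sum with Lemma 2 and take $\tau=(\kappa^2D/T)^{1/3}$. ∎

*Proof of Theorem 3 and its extension in Theorem 4.* The preceding proof uses Assumptions 4 and 5 only through Lemma 3. Multiplying the density by a function with values in $[1/B,B]$ changes the hypothesis and conclusions of that lemma by factors of at most $B^2$. It therefore suffices to verify both assumptions for uniform $P$, with constants independent of $d$.

*Expansion.* Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [6] states that a set of Gaussian measure $\Phi(-u)$ has an $r$-neighborhood of measure at least $\Phi(-u+r)$. The uniform law on the cube is the image of the Gaussian under the $1$-Lipschitz map that applies $\Phi$ to each coordinate. It therefore satisfies the same inequality.

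Since $(\log\Phi)'(z)\ge-z$, for $u\ge r+3/r$ we have
$$\Phi(-u+r)/\Phi(-u)\ge\exp(r(u-r))\ge\exp(3)>9.$$
Thus Assumption 5 holds with $m=\Phi(-r-3/r)$.

*Regularity.* We work in $[0,1]^s$ and write $g_{ab}=f^*(\cdot,a)-f^*(\cdot,b)$. Sard's theorem [17] states that the critical values of a $C^\infty$ map have measure zero. Apply it to $(\mu_a-\mu_b)_{b\in S\setminus\{a\}}$ on each relatively open face of the cube, for each set $S$ of at least two actions and each $a\in S$. Under one-sided feedback, take $\mu_0=c_0=0$.

For almost every $c$, the following then holds. Wherever the actions in $S$ tie, the gradients of $(g_{ab})_{b\in S\setminus\{a\}}$ along the face containing that point are linearly independent. In particular, ties have measure zero.

Fix $a$. Let $z$ be a point where $a$ is optimal and the set $S$ of optimal actions has at least two elements. By linear independence, there is a point $o_z$ in the same face such that $(o_z-z)\cdot\nabla g_{ab}(z)>0$ for every $b\in S\setminus\{a\}$. On a small ball around $z$,
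$$(o_z-x)\cdot\nabla g_{ab}(x)>0\ \text{ for }b\in S\setminus\{a\},\qquad g_{ab}(x)>0\ \text{ for }b\notin S.$$
The set of such $z$ is compact. Choose finitely many smooth functions $\chi_i\ge0$, each supported in one of these balls, whose sum is positive on this set. Define
$$\xi_a(x)=\sum_i\chi_i(x)(o_{z_i}-x),$$
scaled so that $|\xi_a|\le1$. If there are no such $z$, take $\xi_a=0$.

Wherever $a$ and $b\ne a$ are both optimal, $\xi_a\cdot\nabla g_{ab}>0$. By compactness, there are $\eta,\gamma\in(0,1]$ such that $\xi_a\cdot\nabla g_{ab}\ge\eta$ whenever $a$ is optimal and $g_{ab}\le\gamma$. Decrease $\gamma$ so that $|\operatorname{div}\xi_a|\le1/\gamma$ for every $a$. Extend $\xi_a$ to $[0,1]^d$ by giving it zero components in the remaining coordinates.

Let $G_a$ be the set where $a$ is the unique optimal action, and put $\xi=\xi_a$ on $G_a$. Almost everywhere on $G_a$, we have $\nabla\Delta=\nabla g_{ab}$ for a second-best action $b$. Hence $\xi\cdot\nabla\Delta\ge\eta$ almost everywhere on $\{\Delta<\gamma\}$.

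It remains to check (1). By convexity, $\xi_a$ never points out of the cube. The divergence theorem therefore gives $\mathbb E[\xi_a\cdot\nabla\psi]\le\mathbb E[\psi]/\gamma$ for every Lipschitz $\psi\ge0$. Take $\psi=\varphi\zeta$, where $\zeta=\min\{1,(\min_{b\ne a}g_{ab})_+/\varepsilon\}$ and $\varepsilon\le\gamma$. Since $\xi_a\cdot\nabla\zeta\ge0$ almost everywhere,
$$\mathbb E[\zeta\,\xi_a\cdot\nabla\varphi]\le\mathbb E[\zeta\varphi]/\gamma.$$
As $\varepsilon\to0$, the function $\zeta$ increases to $\mathbf 1_{G_a}$. Summing over $a$ proves (1). ∎

*Proof of Proposition 2.* Let $P$ be uniform on $[-\frac12,\frac12]$, let the noise be standard Gaussian, and set
$$\tau=T^{-1/3},\qquad f_\pm(x)=x\pm\tfrac12(\tau-|x|)_+.$$
These functions have slopes in $[\frac12,\frac32]$ and zeros at $\mp\tau/3$.

Take $\xi(x)=\operatorname{sign}(f^*(x))(1-4x^2)$. On $\{\Delta<1/16\}$ we have $|x|<0.3$, so $\xi\Delta'\ge1/4$. Integration by parts on each side of the zero gives $\mathbb E[\xi\varphi']\le4\mathbb E\varphi$ for $\varphi\ge0$. Thus Assumptions 3–5 hold with $L=3/2$, $\eta=1/4$, $\gamma=1/16$ and $m=r/9$.

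The KL divergence between the two laws of all $T$ labeled examples is $T\tau^3/3=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. On $[-\tau/6,\tau/6]$ we have $f_+\ge\tau/4$ and $f_-\le-\tau/4$. Given any $x_t$ in this interval, the learner's error probability, averaged over the two functions, is at least $1/4$. Its average total loss is therefore at least $T\cdot\frac\tau3\cdot\frac\tau4\cdot\frac14=T^{1/3}/48$. ∎

## C Proofs for Section 6

We use the following form of the localization theorem of Fradelizi and Guédon [9].

> Let $g_1,g_2$ be bounded and upper semicontinuous on a compact convex set. Consider the log-concave probability measures $\nu$ on this set with $\int g_1\,d\nu\ge0$, and suppose that one exists. The maximum of $\int g_2\,d\nu$ over these measures is attained at a point mass, or at a measure on a line segment whose density is the exponential of an affine function.

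**Lemma 4 (Reduction to Segments).** *Let $P$ be log-concave, and let $S$ be closed with $P(S)\ge q$. Let $\phi\ge0$ be bounded and upper semicontinuous, and let $\psi\ge0$ be bounded and lower semicontinuous. If $\int_0^1\phi\circ\sigma\le\int_0^1\psi\circ\sigma$ for every segment $\sigma$ with $\sigma(0)\in S$, then $\mathbb E\phi\le(2/q)\,\mathbb E\psi$.*

*Proof.* Apply localization with $g_1=\mathbf 1_S-q$ and $g_2=\phi-(2/q)\psi$. A point mass in $S$ is covered by a constant segment. It remains to consider a measure $\nu$ on an interval $[0,l]$ with density $p(x)\propto\exp(bx)$ and $\nu(S)\ge q$.

Let $u$ be the least point with $\nu(S\cap[0,u])=q/2$. Then $u\in S$, and each side of $u$ has mass at least $q/2$.

On $[u,l]$ there is a nonincreasing function $\tilde p$ with $\tilde p\le p\le(2/q)\tilde p$. If $b\le0$, take $\tilde p=p$. If $b>0$, take the constant $p(u)$, which works because
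$$\frac q2\le\nu([0,u])=\frac{\exp(bu)-1}{\exp(bl)-1}\le\frac{p(u)}{p(l)}.$$
The function $\tilde p$ is a nonnegative mixture of indicators of intervals starting at $u$. The hypothesis therefore gives
$$\int_u^l\phi\,p\le\frac2q\int_u^l\phi\,\tilde p\le\frac2q\int_u^l\psi\,\tilde p\le\frac2q\int_u^l\psi\,p.$$
The same argument applies to $[0,u]$ after reflection. Hence $\int g_2\,d\nu\le0$. ∎

We record how Lemma 4 will be used. Suppose Assumption 6 holds and $n\ge1040D/(q\tau_0^2)$. Every $f$ in Theorem 1(i) then has $\|f-f^*\|^2\le q\tau_0^2/4$. By Chebyshev's inequality, the closed set
$$S=\{f^*\ge\tau_0,\ f\ge\tau_0/2\}$$
has mass at least $q$.

Along a segment starting in $S$, we regard $f$, $f^*$ and $e=f-f^*$ as functions on $[0,1]$. Note that $f>0$ on $[0,r_0)$, where $r_0=\tau_0/(2M_1)$. Suppose that, for all such $f$ and all such segments,
$$\int_0^1f^*_+\mathbf 1\{f\le0\}\le\alpha+\lambda\int_0^1|e|\,\mathbf 1\{f>0\}.\tag{7}$$
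The integrands have the semicontinuity required by Lemma 4, so $H(f)\le(2/q)(\alpha+\lambda V(f))$. Theorem 1 gives
$$\mathbb ER_T\le n+O\big(T(\alpha+(1+\lambda)\delta)/q\big).\tag{8}$$

We also need a polynomial inequality. If $p$ has degree less than $k$ and $I$ is an interval of length $h$, then
$$\max_I|p|\le\frac{4k^2}{h}\int_I|p|.\tag{9}$$
Indeed, Markov's inequality for polynomials gives $\max_I|p'|\le(2k^2/h)\max_I|p|$. The graph of $|p|$ thus lies above a triangle of height $\max_I|p|$ and base $h/(2k^2)$.

*Proof of Theorem 5(i).* Fix a segment starting in $S$. If $f$ has no zero on it, the left side of (7) vanishes. Otherwise let $z\ge r_0$ be its first zero, so that $|e(z)|=|f^*(z)|$.

If $f^*(z)<\tau_0$, quasi-concavity gives $f^*\le f^*(z)$ on $[z,1]$. If $f^*(z)\ge\tau_0$, then $f^*\le1\le f^*(z)/\tau_0$. In both cases the left side of (7) is at most $|e(z)|/\tau_0$.

Let $h\le r_0$, and let $p$ be the Taylor polynomial of $e$ at $z$ of degree $k-1$. On $[z-h,z)$ we have $f>0$ and $|e-p|\le2M_kh^k/k!$. By (9) and $k^2/k!\le2$,
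$$|e(z)|\le16M_kh^k+\frac{4k^2}{h}\int_{z-h}^z|e|.$$
So (7) holds with $\alpha=16M_kh^k/\tau_0$ and $\lambda=4k^2/(h\tau_0)$. If $\delta\le1$, take $h=r_0\delta^{1/(k+1)}$ in (8). If $\delta>1$, the claim follows from $R_T\le T$. ∎

*Proof of Theorem 5(ii).* Let $P$ be uniform on $[0,1]$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$, is positive on $(0,1)$, and vanishes on $[1,\infty)$. Put
$$J=\big\lceil(T/D)^{1/(2k+2)}\big\rceil,\qquad h=\frac1{4J},\qquad\tau=h^k,\qquad z_j=\tfrac12+jh.$$
The class consists of the functions
$$f^*(x)=\tfrac12\chi(4x-1)+\tau,\qquad g_j(x)=\tfrac12\chi(4x-1)+\tau\chi\Big(\frac{x-z_j}{h}\Big),\quad0\le j<J.$$
It has at most $T^2$ elements, so Assumption 2 holds. Its derivatives up to order $k$ are bounded in terms of $k$ alone. The function $f^*$ is nonincreasing and is at least $1/2$ on $[0,1/4]$.

The model $g_j$ equals $f^*$ on $[0,z_j]$ and accepts exactly $[0,z_{j+1})$. Since $z_{j+1}\le3/4$, it has $H(g_j)\ge\tau/4$.

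Split the greedy rounds into $J$ consecutive phases, each of length at most $2T/J=8Th$. In phase $j$, let the learner choose $g_j$ whenever it is admissible. If it has followed this schedule so far, the earlier phases contribute nothing to $Q_t(g_j)$. Hence
$$Q_t(g_j)\le n\tau^2+8Th\cdot h\tau^2\le D/16+D/32\le D.$$
By Lemma 1 and induction, the learner follows the whole schedule on $\mathcal E$. Therefore $\mathbb ER_T\ge(T-n)\tau/8$. The claim follows from $n\le T/2$ and $h\ge\frac18(D/T)^{1/(2k+2)}$. ∎

## D Proofs for Section 7

We use two classical facts [12, Section 1.3].

> **Denjoy–Carleman theorem.** Let $M$ be log-convex with $\sum_kM_{k-1}/M_k=\infty$. If a smooth function on an interval satisfies $|e^{(k)}|\le CM_k$ for all $k$ and vanishes on a subinterval, then it vanishes identically.
>
> **Bump functions.** If $b_0\ge b_1\ge\dots>0$ and $b=\sum_jb_j<\infty$, there is a smooth $u\ge0$ supported in $[0,b]$ with $\int u=1$ and $|u^{(k)}|\le2^k/(b_0\cdots b_k)$ for all $k$.

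For parts (i) and (ii), note that $f^*_+\mathbf 1\{f\le0\}\le|e|$, and that $f>0$ on $[0,r_0)$. To prove (7), it therefore suffices to show that
$$\max_{[0,1]}|e|\le\alpha+\lambda\int_0^{r_0}|e|\quad\text{whenever }|e^{(k)}|\le2M_k\text{ for all }k\ge0.\tag{10}$$

*Proof of Theorem 6(i).* We claim that for every $\alpha>0$, some $\lambda=\lambda(\alpha,M,r_0)$ satisfies (10). Otherwise there are functions $e_j$ with these derivative bounds such that
$$2\ge\max|e_j|>\alpha+j\int_0^{r_0}|e_j|.$$
By Arzelà–Ascoli and a diagonal argument, a subsequence converges uniformly together with each derivative. The limit has the same derivative bounds, vanishes on $[0,r_0]$, and has maximum modulus at least $\alpha$. This contradicts the Denjoy–Carleman theorem. Now apply (8) with $\alpha$ a small multiple of $q\varepsilon$. ∎

*Proof of Theorem 6(ii).* Let $p$ be the Taylor polynomial of $e$ at $0$ of degree $k-1$. Then $|e-p|\le\theta_k:=2M_k/k!$ on $[0,1]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
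$$\max_{[0,1]}|p|\le(4/r_0)^{k-1}\max_{[0,r_0]}|p|.$$
Combine this with (9) and $k^2\le3^k$. With $\Lambda=12/r_0$, we obtain
$$\max_{[0,1]}|e|\le\Lambda^k\Big(2\theta_k+\int_0^{r_0}|e|\Big).$$
Take $k=\lceil\varepsilon\log T/\log\Lambda\rceil$, so that $\Lambda^k\le\Lambda T^\varepsilon$. Since $\theta_k^{1/k}\to0$, we have $\theta_k\le C\Lambda^{-k/\varepsilon}\le C/T$. Substituting $\lambda=\Lambda^k$ and $\alpha=2\theta_k\Lambda^k$ into (8) proves the claim. ∎

*Proof of Theorem 6(iii).* For an integer $J\ge1$, set $b_j=2M_{i-1}/M_i$ with $i=\max(j,J)$. The sequence $M_{i-1}/M_i$ is nonincreasing and summable, so $JM_{J-1}/M_J\to0$. Hence $\sum_jb_j\le1/3$ for large $J$.

The products telescope, giving $2^k/(b_0\cdots b_k)\le C_JM_k$ for all $k$. A small multiple of the resulting bump is therefore a nonzero function $\beta\ge0$, supported in $[0,1/3]$, with $|\beta^{(k)}|\le M_k$ for all $k\ge0$. Define
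$$f_\pm(x)=\beta(x)-\beta(x-\tfrac13)\pm\frac{\beta(x-\tfrac23)}{2\sqrt n}.$$
The three terms have supports with disjoint interiors, so both functions obey the derivative bounds. With $f^*=f_+$, the first term gives Assumption 6 with constants depending only on $\beta$. Moreover,
$$V(f_-)=0,\qquad H(f_-)=\frac{\int\beta}{2\sqrt n},\qquad n\|f_--f^*\|^2\le1\le D.$$
The proof of Theorem 1(ii) gives a loss of order $(T-n)/\sqrt n$ in the greedy rounds. The middle term makes the warm start cost $n\int\beta$ in expectation. The sum is $\Omega(T^{2/3})$, as one sees by comparing $n$ with $T^{2/3}$.

For exact least squares on $\{f_+,f_-\}$, let $\Sigma=\sum_{t\le n}(f_+-f_-)^2(x_t)\le1$. It is positive with probability at least $P(\beta>0)$. Given the features, $Z_{n+1}(f_-)$ is Gaussian with mean $\Sigma$ and variance $4\Sigma$. When $\Sigma>0$, it is negative with probability at least $\Phi(-1/2)$. In that case the learner chooses $f_-$. The two functions agree on everything that $f_-$ accepts, so the learner never changes its choice.

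Taking $\beta$ to be a tent function on $[0,1/3]$, which requires three ReLU units, gives the nine-unit example in Section 7. ∎
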